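# NEAR-LINEAR SAMPLE COMPLEXITY OF LEARNING THE TOPOLOGY AND GEOMETRY OF NONDEGENERATE KINEMATIC CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibration guarantees usually begin with a known mechanism. We show that a long spatial mechanism can be learned without an initial model, in polynomial time, from almost as few observations as it has parameters. The learner sees random joint readings and the noisy position of one marker at the end of a chain of $n$ revolute joints. It does not know which readings drive the chain, their order, or any axis. We assume bounded links, uniformly distinct consecutive axes, a marker away from the last axis, and bounded runs of nearly concurrent or nearly parallel axes. The angles are independent, with known laws that cover a fixed, possibly small, joint range. The noise is Gaussian with scale $\sigma\le1$. Then $N\ge n\,\mathrm{polylog}$ observations recover the joint order exactly. For long chains, at fixed confidence and fixed $\sigma>0$, they also give squared error at most $(1+o(1))(4n+3)\sigma^2/N$. The constant is asymptotically optimal, and the sample threshold is optimal up to logarithms. The proof reuses the same observations for every joint, by showing that a blurred marker position nearly conceals the angles that have not yet been examined.

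## 1 INTRODUCTION

A small parameter count does not make a mechanism easy to learn. The position map of an $n$-joint revolute chain has $4n+3$ geometric parameters (Wu et al., 2015). They enter through a product of $n$ noncommuting rotations, and an unknown wiring adds at least $n!$ discrete alternatives. Moreover, the link next to the base contributes only a unit signal to a marker whose position has variance of order $n$. Molecular backbones have the same structure, with torsions in place of joints.

Classical calibration refines a nominal model by local least squares (Hollerbach & Wampler, 1996). Axes can be measured directly when the experimenter moves one joint at a time (Stone, 1987; Chen & Tan, 2026). Body-schema methods learn from unplanned motion, using gradient updates or observations of intermediate links (Hersch et al., 2008; Sturm et al., 2008). Kinematic Bézier maps make the problem linear at the cost of $3^n$ coefficients (Ulbrich et al., 2012). Our starting point is Anonymous (2027), which separates topological domain counts from statistical cost. It obtains risk about $\sigma^2n/N$ for a planar arm whose only unknowns are its link lengths, and leaves unknown axes and offsets untreated.

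Learning theory suggests recovering a deep model one layer at a time (Abbe et al., 2021; Ren et al., 2026), with later layers correcting earlier ones (Allen-Zhu & Li, 2023). The staircase guarantee of Abbe et al. is polynomial in Fourier sparsity, which is typically exponential for a spatial chain. Sequential learning also has a statistical cost. Giving each of $n$ stages its own $n$ observations uses $n^2$ in total. General methods for reusing data pay the square root of the number of adaptive stages (Dwork et al., 2015; Bassily et al., 2016), which here suggests $n^{3/2}$.

We ask *whether an efficient learner must pay more for an entirely unknown mechanism than its parameter count requires.* For nondegenerate spatial chains the answer is no, up to logarithms in the sample threshold and with no loss in the leading risk constant. The proof has three parts. Each block of the chain determines all earlier orientations with a condition number independent of $n$. Averaging these repeated determinations prevents errors from accumulating. Finally, unread joint angles remain almost fresh randomness, so two batches of data serve all stages. We know of no earlier efficient estimator for this problem with a nearly linear sample budget.

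## 2 WHICH MECHANISMS, OBSERVATIONS, AND LOSS?

A *chain* consists of oriented lines $\ell_1,\dots,\ell_n\subset\mathbb R^3$, a marker $x$, and an injection $\pi:\{1,\dots,n\}\to\{1,\dots,d\}$ assigning encoders to joints. Its *topology* is $(n,\pi)$. Let $g_j(t)$ be rotation through $t$ about $\ell_j$, with unit direction $u_j$ and linear part $R_j(t)$. The learner receives $N$ independent pairs $(q,y)$ with

$$y=F(q)+\mathcal N(0,\sigma^2I_3),\qquad F(q)=g_1(q_{\pi(1)})\cdots g_n(q_{\pi(n)})\,x,\qquad 0\le\sigma\le1. \tag{1}$$

The *twist* $\alpha_j$ is the angle between $u_j$ and $u_{j+1}$. Fix an integer $w\ge1$ and $\gamma\in(0,1)$. We assume:

- **(G1) Bounded links.** There are $o_j\in\ell_j$ with $|o_1|\le1$ and $|o_{j+1}-o_j|\le1$, where $o_{n+1}=x$.
- **(G2) Distinct joints.** $\sin\alpha_j+\operatorname{dist}(o_{j+1},\ell_j)\ge\gamma$ for $j<n$, and $\operatorname{dist}(x,\ell_n)\ge\gamma$.
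- **(G3) Bounded wrists and planar runs.** No ball of radius $\gamma$ meets $w+1$ consecutive axes. Among any $w$ consecutive twists, one has $\sin\alpha_j\ge\gamma$.
- **(D) Design.** The coordinates of $q\in\mathbb T^d$ are independent. Their laws $\mu_i$ are known, and each dominates $\gamma$ times Lebesgue measure on $[-\gamma,\gamma]$.

Some form of (G2) is necessary, since coaxial neighbors can be exchanged without changing $F$. After rescaling, a backbone with fixed bond lengths and nondegenerate bond angles satisfies (G3) with $w=2$. The seven-joint arm of Anonymous (2027) satisfies it with $w=3$. Assumption (D) allows joint limits and nonuniform torsion preferences.

Throughout, $c,C>0$ depend only on $(w,\gamma)$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|_p$ for $L^p$ norms under the observation law. In the analysis, encoders are relabeled so that $\pi(j)=j$.

### 2.1 A martingale normal form

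Put $m_n=x$ and $m_{j-1}=\mathbb E\,g_j(q_j)m_j$. Let $\beta_j$ be the perpendicular vector from $\ell_j$ to $m_j$, and call $\rho_j=|\beta_j|$ the *mean lever arm*.

Let $e$ be the third coordinate vector and $P$ the projection onto $e^\perp$. Write $Z_j$ for rotation through $q_j$ about $e$, and $\zeta_j=\mathbb EZ_j$. Choose frames $G_j\in\mathrm{SO}(3)$ with $G_je=u_j$ and $G_0=I$. Define

$$K_j=G_{j-1}^\top G_j,\quad b_j=G_j^\top\beta_j\in e^\perp,\quad M_j=K_1Z_1\cdots K_jZ_j,\quad A_j=M_{j-1}K_j .$$

**Proposition 1 (Normal form).** *The martingale decomposition of $F$ is*

$$F=m_0+\sum_{j=1}^nD_j,\qquad D_j=A_j(Z_j-\zeta_j)b_j. \tag{2}$$

*Every choice of $m_0$, $K_j\in\mathrm{SO}(3)$, and $b_j\in e^\perp$ arises from a chain. Under the assumptions, $|m_0|,\rho_j\le C_0$ for a constant $C_0(w,\gamma)$. Moreover, $\rho_n\ge\gamma$, and any $w+1$ consecutive joints include one with $\rho_j\ge\rho:=\gamma/(2w+1)$.*

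Appendix A gives the proof.

## 3 A SAMPLE BUDGET FOR AN UNKNOWN CHAIN

**Theorem 2 (Efficient learning at the parameter count).** *Assume (G1)–(G3) and (D). Let $0<\delta<1/2$ and $L=\log(dN/\delta)$, and suppose*

$$N\ge CnL^{21}. \tag{3}$$

*There is a randomized algorithm that is given only the data, $w,\gamma,\delta$, and the laws $\mu_i$, and uses $Cd^{w}(dN)^{O(1)}$ real-arithmetic operations. With probability at least $1-\delta$, it recovers $(n,\pi)$ exactly and returns a chain $\widehat F$ with*

$$\|\widehat F-F\|_2\le\varepsilon_N:=\Big(1+\frac CL\Big)\,\sigma\,\frac{\sqrt{4n+3}+\sqrt{2\log(2/\delta)}}{\sqrt N}+\frac\delta N, \tag{4}$$

$$\sup_{q\in\mathbb T^d}|\widehat F(q)-F(q)|\le Cn\,\varepsilon_N. \tag{5}$$

The leading term in (4) is the usual bound for Gaussian linear regression with $4n+3$ known features. Equation (5) holds on the whole torus, including postures outside the training ranges. Without noise, the budget is polylogarithmic in the inverse accuracy. Section 4 gives the algorithm, and Appendices A–E prove the theorem.

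### 3.1 Matching lower bounds

**Proposition 3 (Threshold and constant).** *Assume (D). Suppose some $n$-joint chain satisfies (G1)–(G3) with $1/2$ in place of $1$ and $2\gamma$ in place of $\gamma$. Let $\mathcal R_N$ be the minimax value of $\mathbb E\|\widehat F-F\|_2^2$ over $n$-joint chains satisfying (G1)–(G3), with known topology and unlimited computation.*

1. *If $N\le n/3$, then $\mathcal R_N\ge cn$, even when $\sigma=0$.*
2. *For fixed $n$ and $\sigma>0$, $\liminf_{N\to\infty}N\mathcal R_N\ge(4n+3)\sigma^2$.*

The zero predictor has risk $O(n)$. Thus the risk is of trivial order below $n/3$ observations, while a polylogarithmic factor more gives (4) in polynomial time. Appendix F proves both bounds.

### 3.2 Trees, inverse selection, and manipulation

**Corollary 4.** *(i) Consider a rooted tree of revolute joints with distinct encoders and one marker on each leaf link. Suppose every root-to-marker chain satisfies the assumptions and has at most $n$ joints. Then the budget (3) recovers the labeled tree with probability $1-\delta$.*

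*(ii) On the event of Theorem 2, every inverse module or manipulation rule with Euclidean task residual at most $\varepsilon$ for $\widehat F$ has residual at most $\varepsilon+Cn\varepsilon_N$ for $F$, and conversely.*

*Proof.* For (i), apply the theorem to each marker with failure probability $\delta/d$, and merge common initial segments. Part (ii) follows from (5) and the triangle inequality. □

Hence $\widetilde O(n+\sigma^2n^3/\eta^2)$ observations support inverse and manipulation rules with additional error $\eta$, regardless of singularities or the number of continuous domains required. This extends the one-parameter separation of Anonymous (2027, Proposition 5) to unknown spatial mechanisms. The cost of constructing the rules is a separate matter.

## 4 WHY THE SAME OBSERVATIONS CAN SERVE EVERY JOINT

### 4.1 Conditioning that does not depend on length

Write $[v]$ for the matrix of $z\mapsto v\times z$. Given reference rotations $\bar K_j$, use coordinates

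$$K_j=\bar K_j\exp[a_j],\qquad a_j\in e^\perp,\qquad \theta=(m_0,a,b)\in\mathbb R^{4n+3}.$$

The true chain has coordinates $\theta^*$ of this form. Indeed, once $G_{j-1}$ is fixed, take the shortest $a_j^*\in e^\perp$ for which $G_j=G_{j-1}\bar K_j\exp[a_j^*]$ sends $e$ to $u_j$. Later references do not change earlier coordinates.

Divide the joints into consecutive blocks $I_l=(k_{l-1},k_l]$ of length at most $w+1$. The block increment $\Phi_l=\sum_{k\in I_l}D_k$ depends on

$$\theta^{(l)}=\big(a_1,\dots,a_{k_l},(b_k)_{k\in I_l}\big).$$

Call the parameters *admissible* if the references satisfy the twist condition in (G3) with $\gamma/2$, and

$$|a_j|\le r_0,\qquad |b_j|\le C_0+1,\qquad |b_{k_l}|\ge\rho/4 .$$

Here $r_0(w,\gamma)>0$ is sufficiently small.

**Lemma 5 (Block conditioning).** *At admissible parameters, derivatives in a direction $\vartheta=(\dot m_0,\dot a,\dot b)$ satisfy $\|\dot M_k\|_2\le C|\dot a|$ and, for $p\ge2$,*

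$$\|\dot\Phi_l\|_2\ge c|\vartheta^{(l)}|,\qquad\|\dot\Phi_l\|_p\le C\sqrt p\,|\vartheta^{(l)}|,\qquad\|\ddot\Phi_l\|_p\le Cp\,|\vartheta^{(l)}|^2. \tag{6}$$

Let $J_l=\partial\Phi_l/\partial\theta^{(l)}$ and $\Psi_l=(\mathbb EJ_l^\top J_l)^{-1}J_l^\top$. By (6),

$$\|v^\top\Psi_l\|_p\le C\sqrt p\,|v|,\qquad|\mathbb E\Psi_lf|\le C\|f\|_2. \tag{7}$$

The matrix $\Psi_l$ depends on $q_{\le k_l}$ and has mean zero given $q_{\le k_{l-1}}$. It is therefore orthogonal to constants and to all other block increments. Taylor's formula along an admissible segment gives

$$\widehat\theta^{(l)}+\mathbb E\big[\Psi_l(\widehat\theta)\big(F-\Phi_l(\widehat\theta)\big)\big]=\theta^{*(l)}+O\big(|\widehat\theta^{(l)}-\theta^{*(l)}|^2\big). \tag{8}$$

Each new block thus supplies another measurement of every earlier orientation.

### 4.2 A blurred marker conceals unread angles

Add to $y$ an independent vector with density proportional to $\exp(-|z|/s)$, and call the result $y'$.

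**Lemma 6 (Concealment).** *Let $s\ge C$, and let $S$ contain at most $2w+3$ encoders outside the first $k$ joints. For every value of $(y',q_{\le k})$, the conditional law of $q_S$ has density $1+O(1/s)$ with respect to its unconditional law.*

Changing one angle can move the marker by order $n$, so this does not follow from the usual sensitivity bound for Laplace noise (Dwork et al., 2006). It holds because the downstream joints make the law of the remaining displacement almost rotation invariant. Appendix B gives the proof.

We will take $s\ge\sqrt n$. The response then has size about $s$, while the conditional bias of an unread angle is $O(1/s)$. Their product has size about one. Only this product needs uniform convergence over the $O(n)$ fitted parameters, and $\widetilde O(n)$ observations suffice for that. The remaining fluctuation is a martingale along the chain. Conditioning on the part of the data already used is in the spirit of Bolthausen (2014).

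### 4.3 Reading the next block

Orthonormalize $1,\cos,\sin$ in each $L^2(\mu_i)$. A *basis function* $\chi$ is a nonconstant product of the resulting functions, one per encoder, involving at most $2w+3$ encoders. It is centered and bounded by $C$. After $k$ joints, put

$$U=G_k^\top(g_{k+1}\cdots g_nx-m_k),\qquad H_S=\mathbb E[U\mid q_S].$$

For sets $S$ of at most $2w+3$ unused encoders, $H_S$ is a combination of basis functions with coefficients $\mathbb E[U\chi]$.

**Lemma 7 (Local identification).** *Suppose these coefficients are known to accuracy $\epsilon\le c$. Then one can decide whether $k=n$. If $k<n$, one can identify the encoders of joints $k+1,\dots,k'$ in order, where $k'-k\le w+1$ and $\rho_{k'}\ge\rho/2$. One also obtains references $\bar K_j$ and estimates $\widehat b_j$ with*

$$|a_j^*|+|\widehat b_j-b_j^*|\le C\epsilon\qquad(k<j\le k').$$

*Given the encoder order, the decision to stop at $k'$ and these outputs use only coefficients supported on joints $k+1,\dots,k'$.*

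The next joint is the only remaining one that moves the marker by a rigid rotation about a fixed line. Appendix C turns this into a test with a uniform margin.

### 4.4 The estimator

Use batches of size $N_0=\lfloor N/L^2\rfloor$, and put $s=\sqrt{N_0}/L^4$. By (3), $s^2\ge Cn$.

**Phase I: one sweep.** Take two batches, with empirical means $\mathbb P_1,\mathbb P_2$. Blur their responses once, and put $Y=y'\mathbf 1\{|y'|\le CsL\}$. Starting from $k_0=0$, stage $l$ performs three steps.

1. With $k=k_{l-1}$, estimate $\mathbb E[U\chi]$ by $\mathbb P_1[\widehat M_k^\top Y\chi]$. Apply Lemma 7 to stop or to obtain $I_l$. Initialize the new $\widehat a_j$ at zero.
2. At the current parameters, form the proposal $\widehat\theta^{(l)}+\mathbb P_2[\Psi_lY]-\mathbb E[\Psi_l\Phi_l]$.
3. Replace each $\widehat a_j$, $j\le k_l$, by the average of all proposals made for it so far.

Finally set $\widehat m_0=\mathbb P_1Y$. Step 3 applies the averaging idea of stochastic approximation (Polyak & Juditsky, 1992) across links.

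**Phase II: refinement.** Perform $\lceil10L\rceil$ rounds, each with a fresh unblurred batch and residuals $z=y-F_{\widehat\theta}(q)$. Compute all proposals $\widehat\theta^{(l)}+\mathbb P[\Psi_lz]$ at the same $\widehat\theta$. Average the proposals for each coordinate, and add $\mathbb Pz$ to $\widehat m_0$.

**Phase III: one least-squares step.** On all remaining data, regress $y-F_{\widehat\theta}(q)$ on $\partial F/\partial\theta$. Add the fitted coefficients to $\widehat\theta$. This is the classical one-step construction (van der Vaart, 1998).

The population expectations used here involve two products of independent $3\times3$ matrices. They are computed exactly by multiplying $9\times9$ matrices of trigonometric moments. Lemma 7 examines $O(d^{w+3})$ sets per joint. These observations give the stated running time.

## 5 CONCLUSION

For nondegenerate spatial chains, unknown wiring and unknown axes create no polynomial gap between statistical and computational sample requirements. One marker and $n\,\mathrm{polylog}$ random postures determine the topology and achieve the parametric risk.

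The theorem describes scaling with $n$. Its logarithmic exponent is not optimized, and some constants come from compactness. It does not cover unbounded wrists or planar runs, dependent angles such as those imposed by loop closure or steric exclusion, or unobserved torsions. No experiments are reported.

## A NORMAL FORM AND CONDITIONING

We use the following inequality for martingale differences of fixed dimension and $p\ge2$ (Rio, 2009, applied coordinatewise):

$$\Big\|\sum_iX_i\Big\|_p\le C\sqrt p\,\Big(\sum_i\|X_i\|_p^2\Big)^{1/2}. \tag{9}$$

### A.1 Proof of Proposition 1

We have $\mathbb E[F\mid q_{\le j}]=g_1\cdots g_jm_j$ and $g_jm_j-m_{j-1}=(R_j-\mathbb ER_j)\beta_j$. Substituting $R_j=G_jZ_jG_j^\top$ gives (2).

Conversely, put $G_j=K_1\cdots K_j$, $\beta_j=G_jb_j$, and $m_j=m_{j-1}+G_j(I-\zeta_j)b_j$. Take $\ell_j$ through $m_j-\beta_j$ with direction $G_je$, and take $x=m_n$.

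By (D), the covariance of $(\cos q_j,\sin q_j)$ is at least $cI$. Hence $\zeta_je=e$ and

$$|\zeta_jv|^2\le|v|^2-c|Pv|^2,\qquad\mathbb E|(Z_j-\zeta_j)v|^2\ge c|Pv|^2. \tag{10}$$

A unit vector that loses little length under $\zeta_{j+1}$ is close to $\pm e$. If $\sin\alpha_j\ge\gamma/4$, then $K_{j+1}$ moves it away from $\pm e$. Thus $\zeta_jK_{j+1}\zeta_{j+1}$ has operator norm at most $1-c$. For the true chain, and for all admissible parameters, it follows that

$$\|\zeta_iK_{i+1}\zeta_{i+1}\cdots K_j\zeta_j\|_{\rm op}+\prod_{i\le t<j}|\cos\alpha_t|\le C\exp(-c(j-i)). \tag{11}$$

Iterating $m_{j-1}-o_j=(\mathbb ER_j)(m_j-o_j)$ and using (G1) gives $|m_{j-1}-o_j|\le C$. This bounds $m_0$ and every $\rho_j$.

Finally, $|m_j-m_{j-1}|\le2\rho_j$. If $\rho_j,\dots,\rho_{j+w}$ were all below $\rho$, those $w+1$ axes would pass within $\gamma$ of $m_{j+w}$, contrary to (G3). The bound on $\rho_n$ is (G2). □

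### A.2 Proof of Lemma 5

Write $K_j^\top\dot K_j=[\omega_j]$. Then

$$\omega_j=\dot a_j+O(r_0|\dot a_j|),\qquad|\dot\omega_j|\le C|\dot a_j|^2,\qquad\dot A_k=[\Omega_k]A_k,\quad\Omega_k=\sum_{j\le k}A_j\omega_j .$$

For a scalar $\tau$, define $f_k=\tau e$ and $f_{j-1}=K_j(\omega_j+\zeta_jf_j)$. Since

$$A_j(Z_j-\zeta_j)f_j=M_jf_j-M_{j-1}f_{j-1}+A_j\omega_j,$$

summation gives the martingale decomposition

$$\Omega_k+\tau A_ke=f_0+\sum_{j=1}^kA_j(Z_j-\zeta_j)f_j. \tag{12}$$

Below, $\dot a$ is restricted to indices at most $k$.

*Upper bounds.* Take $\tau=0$. By (11) and Young's convolution inequality, $|f|\le C|\dot a|$. The sequence $\dot f$ satisfies the same recursion with forcing $\dot K_j(\omega_j+\zeta_jf_j)+K_j\dot\omega_j$. Therefore $|\dot f|\le C|\dot a|^2$.

Apply (9) to (12), and then to its derivative. This gives

$$\|\Omega_k\|_p\le C\sqrt p\,|\dot a|,\qquad\|\dot\Omega_k\|_p\le Cp\,|\dot a|^2 .$$

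All the upper bounds follow from (2) and $\ddot A_k=([\dot\Omega_k]+[\Omega_k]^2)A_k$.

*Lower bound.* Let $k=k_l$, and write $\dot b_k=\kappa b_k+\tau\,e\times b_k$. With $v=(Z_k-\zeta_k)b_k$,

$$|\dot D_k|^2=|(A_k^\top\Omega_k+\tau e)\times v|^2+\kappa^2|v|^2 .$$

The vector $v$ is independent of $q_{<k}$, and $\mathbb Evv^\top\succeq cP$ because $|b_k|\ge\rho/4$. Equations (10) and (12) therefore give

$$\|\dot D_k\|_2^2\ge c(\kappa^2+Q^2),\qquad Q^2=|f_0|^2+\sum_{j=1}^k|Pf_j|^2 .$$

It remains to control the axial components. We have $e\cdot f_j=(K_je)\cdot f_{j-1}-e\cdot\omega_j$. For $j\ge2$, this implies

$$|e\cdot f_j|\le|\cos\alpha_{j-1}|\,|e\cdot f_{j-1}|+|Pf_{j-1}|+Cr_0|\dot a_j|,$$

while $|e\cdot f_1|\le|f_0|+Cr_0|\dot a_1|$. By (11), $|f|\le C(Q+r_0|\dot a|)$, with $C$ independent of small $r_0$.

Also $\omega_j=K_j^\top f_{j-1}-\zeta_jf_j$, so $|\dot a|+|\tau|\le C|f|$. Choose $r_0$ small enough to absorb the term $r_0|\dot a|$. Then $|\dot a|+|\dot b_k|\le C\|\dot D_k\|_2$.

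For the other $j\in I_l$, (10) gives $|\dot b_j|\le C(\|\dot D_j\|_2+|\dot a|)$. The $\dot D_j$ are orthogonal, which completes the proof. □

## B PROOF OF CONCEALMENT

**A window of joints randomizes orientation.** We first find a constant $m$ such that the product of any $m$ consecutive $R_j(q_j)$ has law at least $c$ times Haar measure.

Any $2w+1$ consecutive joints contain two twists $i<j$ with sines at least $\gamma$. Set all their angles to zero except $q_j=t$. The differential of the product has among its columns $u_i$, $u_{i+1}$, $u_j$, and $R_j(t)u_{j+1}$.

Let $\nu$ be a unit normal to $u_i$ and $u_{i+1}$. Either $|\nu\cdot u_j|\ge1/2$, or $\nu\cdot R_j(t)u_{j+1}$ is a constant plus a sinusoid of amplitude at least $\gamma/2$. In the second case its absolute value is at least $c$ for some $|t|\le\gamma/2$. In both cases the differential is uniformly surjective at a point well inside $[-\gamma,\gamma]^{2w+1}$.

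Second derivatives are bounded. The inverse function theorem and (D) show that the law of the product dominates $c$ times Haar measure on some ball of radius $c$. Balls about the identity are conjugation invariant, and a fixed convolution power of such a ball's indicator is bounded below on $\mathrm{SO}(3)$. Concatenating that many windows proves the claim.

**The downstream law is almost radial.** Freeze $q_S$. Let $V_j=g_{j+1}\cdots g_nx-o_{j+1}$, and let $p_j$ be the density of $V_j$ plus both noises. The noise is radial, and each $\log p_j$ is $1/s$-Lipschitz. Put

$$1+\kappa_j=\sup_{|z|=|z'|}p_j(z)/p_j(z'),\qquad\kappa_n=0 .$$

By (G1), $V_j=RV_{j+m}+v$, where $R=R_{j+1}\cdots R_{j+m}$ and $|v|\le m$. The pair $(R,v)$ is independent of $V_{j+m}$. Hence $p_j(z)$ is within a factor $\exp(m/s)$ of $\mathbb E\,p_{j+m}(R^\top z)$.

If the window contains no frozen joint, a fraction $c$ of this expectation is the average over the sphere through $z$. Consequently,

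$$1+\kappa_j\le\exp(2m/s)\big(1+(1-c)\kappa_{j+m}\big).$$

For a window containing a frozen joint, or a shorter final window, the same inequality holds without the factor $1-c$. There are at most $|S|+1$ such windows. Iteration gives $\kappa_j\le C/s$ when $s\ge C$.

**Changing one angle.** Let $j\in S$ be a joint; encoders outside the chain have no effect. Given $q_{\le j}$ and $q_S$, the density of $y'$ is $p_j$ evaluated at a vector of length $|y'-g_1\cdots g_jo_{j+1}|$. Changing $q_j$ changes this length by at most $2$. It therefore changes the density by a factor $1+O(1/s)$.

This comparison survives integration over the earlier angles outside $S\cup\{1,\dots,k\}$. Change the coordinates in $S$ one at a time, and apply Bayes' formula. This proves Lemma 6. □

## C PROOF OF LOCAL IDENTIFICATION

Only the increment of the last joint in $\chi$ can contribute to $\mathbb E[U\chi]$. The coefficient is zero if $\chi$ involves an encoder outside the chain. Thus all coefficients are bounded by $C$. The functions $H_S$ lie in spaces of bounded dimension, so they and their first two derivatives are known to accuracy $C\epsilon$. In this appendix, norms use uniform angles.

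If $k=n$, every $H_S$ vanishes. Otherwise, Proposition 1 supplies a set of at most $w+1$ next joints for which the image of $H_S$ contains a circle of radius at least $\rho$. A fixed threshold distinguishes these cases.

**Identifying a joint.** Suppose $T=\{k+1,\dots,j-1\}$ has been identified, with $|T|\le w$ and $j\le n$. Write $H'_S$ for $H_{T\cup S}$ evaluated at $q_T=0$. For each unused encoder $i$, define

$$\Gamma(i)=\max_{S\ni i,\ |S|\le w+3}\ \min_{|u|=1,\ v\in\mathbb R^3}\|\partial_iH'_S-u\times H'_S-v\|_2,$$

where $S$ ranges over sets of unused encoders. We have $\Gamma(j)=0$, since $q_j$ rotates the remaining chain about a fixed line. We claim that $\Gamma(i)\ge c$ for $i\ne j$.

Suppose first that $j<n$. Choose $j'\in[j+1,j+w+1]$ with $\rho_{j'}\ge\rho$, and take $S=\{j,\dots,j'\}\cup\{i\}$. After a rigid change of coordinates placing $o_j$ at the origin,

$$H:=H'_S=g_j(q_j)\cdots g_{j'}(q_{j'})\,z(q_i).$$

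Here $z$ is a bounded trigonometric polynomial of degree at most one, and is constant if $i\in\{j,\dots,j'\}$. Its $\mu_i$-mean is $m_{j'}$, so $\max_t\operatorname{dist}(z(t),\ell_{j'})\ge\rho$. Together with (G1) and (G2), these conditions define a compact family. It is enough to exclude a zero residual in that family.

Suppose $\partial_iH=X(H)$, where $X(h)=u\times h+v$ and $|u|=1$. Also $\partial_jH=X_j(H)$, where $X_j$ generates rotation about $\ell_j$. Equality of mixed derivatives makes the bracket $[X,X_j]$ vanish on the image of $H$. This image contains a circle, and an infinitesimal rigid motion that vanishes at three noncollinear points is zero. Hence $X$ commutes with $X_j$, so $X=\pm X_j+tu_j$. Periodicity in $q_i$ forces $t=0$. Therefore

$$|\partial_iH|=|\partial_jH|=\operatorname{dist}(H,\ell_j).$$

The left side does not depend on $q_{j+1}$. Choose the later variables so that the point acted on by $g_{j+1}$ is off $\ell_{j+1}$. This is possible by the condition on $z$ if $j'=j+1$, and because the point traces a circle otherwise. Its orbit about $\ell_{j+1}$ is then a circle at constant distance from $\ell_j$. Projection along $\ell_j$ shows that this circle is perpendicular to $\ell_j$ and centered on it. Thus $\ell_{j+1}=\ell_j$, contradicting (G2).

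If $j=n$, then $i$ is outside the chain. For $S=\{n,i\}$, a zero residual would make $X$ vanish on a circle of radius at least $\gamma$. The same compactness argument proves the claim.

The minimizing $v$ is a mean, and $\Gamma$ is Lipschitz in the coefficients. Minimizing its estimate over $i$ therefore identifies joint $j$. A fixed finite net of directions $u$ suffices.

**Ending the block.** We have $-\partial_j^2H_{\{k+1,\dots,j\}}(0)=G_k^\top\beta_j$. Call its estimate $\widehat\beta_j$. Stop at the first $j=k'$ with $|\widehat\beta_j|\ge3\rho/4$. Proposition 1 gives $k'\le\min\{n,k+w+1\}$, and $\rho_{k'}\ge\rho/2$.

**Estimating the geometry.** For $k<j\le k'$, let $H$ be $H_{\{k+1,\dots,k'\}}$ with the angles before $j$ set to zero. The linear equation $\partial_jH=u\times H+v$ has a solution with $u=G_k^\top u_j$. It is uniformly well conditioned, because $H$ is bounded and its image contains a circle of radius at least $\rho/2$. Least squares and normalization give $\widehat u_j=G_k^\top u_j+O(\epsilon)$.

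Choose the references by a fixed rule so that $\bar G_j=\bar K_{k+1}\cdots\bar K_j$ sends $e$ to $\widehat u_j$. If $G_k^\top G_{j-1}=\bar G_{j-1}+O(\epsilon)$, then $a_j^*=O(\epsilon)$ and $G_k^\top G_j=\bar G_j+O(\epsilon)$. This induction starts exactly at $\bar G_k=I$ and has at most $w+1$ steps. Set $\widehat b_j=P\bar G_j^\top\widehat\beta_j$. The stopping rule and these estimates use only joints $k+1,\dots,k'$, which proves Lemma 7. □

## D ANALYSIS OF THE SWEEP

Appendices D and E use $O(L)$ events, each failing with probability at most $\exp(-L)$ after its union bounds. By (3), their total failure probability is at most $\delta/2$. One Gaussian event in Appendix E.2 uses the other half. Expectations at fitted parameters are taken over a new observation.

Equations (2) and (9) give $\|y'\|_p\le Cps$. A sufficiently large clipping constant therefore ensures

$$\|Y-y'\|_2\le1/N. \tag{13}$$

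### D.1 A run supplied with the true order

Consider a *guided run* that is told $(n,\pi)$. It uses this information in place of the order and termination tests, and otherwise follows Phase I. It halts if a step is undefined, a block is too long, or its parameters are inadmissible. We analyze this run and then show that the actual run coincides with it.

Let $\mathcal F_k^1$ and $\mathcal F_k^2$ be generated by the values of $(y',q_{\le k})$ in the two batches. The last sentence of Lemma 7 gives two facts about the guided run.

**(a)** Whether $k$ ends a block, and the resulting $\widehat M_k$, are determined by $\mathcal F_k^1$ and batch 2.

**(b)** Put $\mathcal G_k=\sigma(\text{batch 1})\vee\mathcal F_k^2$. Each $k_l$ is a stopping time for this filtration. The block $I_l$ and the parameters used in Step 2 are $\mathcal G_{k_{l-1}}$-measurable. The proposal is $\mathcal G_{k_l}$-measurable.

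### D.2 Uniform bounds for conditional means

For a basis function $\chi$ of encoders outside the first $k$ joints, put $h_\chi=\mathbb E[\chi\mid y',q_{\le k}]$. Lemma 6 gives

$$|h_\chi|\le C/s,\qquad|h_\chi Y|\le CL. \tag{14}$$

For a block beginning after $k$, expand

$$\Psi_l=\sum_\chi\chi\,\Psi_{l,\chi},\qquad\Psi_{l,\chi}=\mathbb E[\chi\Psi_l\mid q_{\le k}].$$

There are at most $3^{w+1}$ terms. By Jensen's inequality, each $\Psi_{l,\chi}$ satisfies (7).

The following bounds hold simultaneously for all $k$, blocks, basis functions, admissible references and parameters, and unit vectors $v$:

$$\big|(\mathbb P_1-\mathbb E)[h_\chi M_k^\top Y]\big|+\big|(\mathbb P_2-\mathbb E)[h_\chi\Psi_{l,\chi}Y]\big|\le CL^{-5/2}, \tag{15}$$

$$\mathbb P_2|v^\top\Psi_{l,\chi}|^2\le C. \tag{16}$$

To prove them, fix the parameters. By (7) and (14), each one-dimensional projection of a summand in (15) is sub-Gaussian with scale $CL$. Its empirical mean deviates by at most $CL\sqrt{t/N_0}$, except with probability $2\exp(-t)$. The summands in (16) are subexponential with scale $C$, so Bernstein's inequality gives (16) with the same failure probability when $t\le N_0$.

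The references, parameters, and $v$ have $O(n)$ bounded coordinates. The summands are Lipschitz in them with constant $N^{O(1)}$, since the inverse Gram matrices are bounded by Lemma 5. The functions $h_\chi$ do not depend on these coordinates. A net of mesh $N^{-C}$ inside the admissible set has at most $\exp(CnL)$ points, including all discrete choices. Take $t=CnL$ and use $\sqrt{n/N_0}\le L^{-4}$. This proves (15) and (16).

### D.3 Fluctuations of unread angles

Condition as in (a). The terms of $\mathbb P_1[(\chi-h_\chi)\widehat M_k^\top Y]$ are independent, centered, and bounded by $CsL$. Apply Hoeffding's inequality, take a union bound over $k$ and $\chi$, and add (15). At every endpoint of the guided run,

$$\big|(\mathbb P_1-\mathbb E)[\widehat M_k^\top Y\chi]\big|\le CL^{-5/2}. \tag{17}$$

This includes the basis functions needed only for the order and termination tests.

For the second batch, define

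$$\xi_l=\sum_\chi\mathbb P_2[(\chi-h_\chi)\Psi_{l,\chi}Y].$$

By (b), the $\xi_l$ are martingale differences in $l$. Set undefined coordinates to zero. Also set $\xi_l=0$ if (16) fails at the parameters of stage $l$. That event is predictable, so the martingale property is preserved, and nothing changes on the event (16).

By the conditional Hoeffding lemma, each coordinate of $\xi_l$ is conditionally sub-Gaussian with variance proxy $Cs^2L^2/N_0=CL^{-6}$. A union bound gives, for every joint $j$ and every interval of $t$ stages,

$$\Big|\sum_{l\text{ in the interval}}\xi_{l,j}\Big|\le C\sqrt t\,L^{-5/2}. \tag{18}$$

### D.4 Errors do not accumulate

Assume (15)–(18). We show by induction that $|\widehat a-a^*|\le1/L$ after every stage. This is vacuous before the first stage. By (3), we may assume that $L$ exceeds any required constant.

Let $k=k_{l-1}$. Since $F=\mathbb E[F\mid q_{\le k}]+M_kU$, independence gives

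$$\mathbb E[\widehat M_k^\top y'\chi]=\mathbb E[\widehat M_k^\top M_k]\,\mathbb E[U\chi].$$

Lemma 5 and the induction hypothesis give $\|\widehat M_k-M_k\|_2\le C/L$. With (13) and (17), all coefficients in Step 1 have error $C/L$.

Lemma 7 now shows that the actual tests return the answers supplied to the guided run. It also gives $|a_j^*|+|\widehat b_j-b_j^*|\le C/L$ on the new block, with the same constant at every stage. Hence $|\widehat\theta^{(l)}-\theta^{*(l)}|\le C/L$, and the segment between these parameters is admissible.

By (7), (8), (13), and (15), the proposal equals

$$\theta^{*(l)}+\xi_l+\nu_l,\qquad|\nu_l|\le CL^{-2}.$$

Let $t_j$ be the number of proposals received by joint $j$ through stage $l$. At most $w+1$ joints share each value of $t_j$. If joint $j$ received a proposal at stage $i$, then $t_j\ge l-i+1$. Jensen's inequality therefore gives

$$\sum_j\frac1{t_j}\le CL,\qquad\sum_j\Big|\frac1{t_j}\sum_i\nu_{i,j}\Big|^2\le\sum_{i\le l}\frac{|\nu_i|^2}{l-i+1}\le CL\max_i|\nu_i|^2. \tag{19}$$

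Combining (18) and (19), we obtain

$$|\widehat a-a^*|\le C\sqrt L\,(L^{-2}+L^{-5/2})\le1/L .$$

This closes the induction. The two runs coincide and recover $(n,\pi)$.

Put $|\vartheta|_*=|\dot m_0|+|\dot a|+\max_j|\dot b_j|$. Hoeffding's inequality and (13) bound the error of $\mathbb P_1Y$. Phase I thus ends with

$$|\widehat\theta-\theta^*|_*\le C/L. \tag{20}$$

## E REFINEMENT AND THE LEADING CONSTANT

### E.1 Contraction in Phase II

Condition on the earlier batches, and suppose $|\widehat\theta-\theta^*|_*\le\Delta\le C/L$. By (6) and (9), the residual satisfies

$$\|z\|_p\le Cp(\sqrt n\,\Delta+\sigma).$$

By (8), each proposal has bias $O(\Delta^2)$. By (19), the averaged bias has $|\cdot|_*$-norm at most $C\sqrt L\,\Delta^2$.

For a coordinate receiving $t$ proposals, the averaged row of the matrices $\Psi_l$ is an average of $t$ martingale differences. Its $L^p$ norm is at most $Cp/\sqrt t$, by (7) and (9). Apply Hölder's inequality to its product with $z$, and then (9) across the batch. The sampling error of this coordinate has $L^p$ norm at most

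$$Cp^{5/2}(\sqrt n\,\Delta+\sigma)/\sqrt{tN_0}.$$

The update of $m_0$ is unbiased and obeys this bound with $t=1$. Take $p=CL$, use Markov's inequality, and sum over the coordinates of $a$ with (19). The new error is at most

$$C\sqrt L\,\Delta^2+\frac{CL^3(\sqrt n\,\Delta+\sigma)}{\sqrt{N_0}}\le\frac\Delta2+\frac{CL^4\sigma}{\sqrt N}.$$

In particular, (20) and admissibility are preserved. After $\lceil10L\rceil$ rounds,

$$|\widehat\theta-\theta^*|_*\le\Delta_0:=CL^4\sigma/\sqrt N+(\delta/N)^6. \tag{21}$$

### E.2 The final regression

Let $f_\vartheta$ be the derivative of $F_\theta$ at $\widehat\theta$ in direction $\vartheta$. Orthogonality, (6), and (9) give

$$\|f_\vartheta\|_2^2\asymp|\dot m_0|^2+\sum_l|\vartheta^{(l)}|^2,\qquad\|f_\vartheta\|_4\le C\|f_\vartheta\|_2. \tag{22}$$

In particular, $c|\vartheta|_*\le\|f_\vartheta\|_2\le C\sqrt n\,|\vartheta|_*$. The blockwise Taylor remainders are also martingale differences. Along admissible segments,

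$$\|F_{\widehat\theta+\vartheta}-F_{\widehat\theta}-f_\vartheta\|_p\le Cp^{3/2}|\vartheta|_*\|f_\vartheta\|_2. \tag{23}$$

There remain $N_1\ge(1-C/L)N$ unused observations. Write $\|\cdot\|_{N_1}$ for their empirical $L^2$ norm.

We use Theorem 3.1 of Oliveira (2013). It states that if i.i.d. positive semidefinite $D\times D$ matrices $B_i$ with mean $\Sigma$ satisfy $\|v^\top B_iv\|_2\le h\,v^\top\Sigma v$ for all $v$, then with probability $1-\eta$,

$$\frac1{N_1}\sum_iB_i\succeq\Big(1-7h\sqrt{(D+2\log(2/\eta))/N_1}\Big)\Sigma .$$

By (22) and (3), this gives $\|f_\vartheta\|_2\le(1+C/L)\|f_\vartheta\|_{N_1}$ for every $\vartheta$.

Put $\vartheta^*=\theta^*-\widehat\theta$. The regression response is $f_{\vartheta^*}$, plus Gaussian noise, plus a Taylor remainder. By (23), Jensen's inequality, and Markov's inequality with $p=L$, the remainder has empirical norm at most $CL^{3/2}\sqrt n\,\Delta_0^2$.

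Least squares projects the noise onto a space of dimension $4n+3$. Gaussian concentration shows that, except with probability $\delta/2$, the fitted $\widehat\vartheta$ satisfies

$$\|f_{\widehat\vartheta-\vartheta^*}\|_2\le\Big(1+\frac CL\Big)\sigma\frac{\sqrt{4n+3}+\sqrt{2\log(2/\delta)}}{\sqrt N}+CL^{3/2}\sqrt n\,\Delta_0^2. \tag{24}$$

It follows that $c|\widehat\vartheta|_*\le\|f_{\widehat\vartheta}\|_2\le C\sqrt n\,\Delta_0$. By (3), the segment from $\widehat\theta$ to $\widehat\theta+\widehat\vartheta$ is admissible. By (23), replacing the linear predictor by the chain $\widehat F=F_{\widehat\theta+\widehat\vartheta}$ costs at most $Cn\Delta_0^2$. Equations (3) and (21) give

$$C(L^{3/2}\sqrt n+n)\Delta_0^2\le\frac CL\,\sigma\sqrt{\frac nN}+\frac\delta N .$$

This proves (4).

For (5), put $\vartheta=\widehat\vartheta-\vartheta^*$. At every posture, $|\dot\Phi_l|\le C\sqrt n\,|\vartheta^{(l)}|$ along the segment from $\theta^*$ to the final estimate. Integrating, summing over blocks, and using (22) gives

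$$\sup_q|\widehat F(q)-F(q)|\le Cn\|f_\vartheta\|_2\le Cn\,\varepsilon_N .$$

Theorem 2 follows. □

## F PROOF OF THE LOWER BOUNDS

**Part 1.** Start from the chain in Proposition 3. Fix $m_0$ and all $K_j$, and draw $b\in\mathbb R^{2n}$ uniformly from a cube of half-width $r$ about its original value. The reconstruction in Appendix A.1 keeps all axis directions. It moves the first axis by $O(r)$, and moves each later axis, and the marker, by $O(r)$ relative to its predecessor. For a small constant $r$, all these chains satisfy (G1)–(G3).

Condition on the postures. Since (2) is affine in $b$ and $3N\le n$, the data depend on $b$ only through its orthogonal projection $b'$ onto some $n$-dimensional subspace. This projection has covariance $(r^2/3)I_n$. Let $b''$ be the complementary projection. The Gaussian maximum-entropy bound gives

$$h(b''\mid b')\ge2n\log(2r)-\tfrac n2\log(2\pi\mathrm e\,r^2/3)\ge n\log r .$$

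Applying the same bound to the estimation error shows that every estimator of $b$ has Bayes squared error at least $nr^2/(2\pi\mathrm e)$. Projecting $\widehat F$ onto the affine family $\{F_b\}$ cannot increase its loss. By (10), $\|F_b-F_{\widetilde b}\|_2^2\ge c|b-\widetilde b|^2$. Hence $\mathcal R_N\ge cn$.

**Part 2.** Center the coordinates at the same chain, and end the blocks at joints with $\rho_j\ge\rho$. A neighborhood of this parameter lies in the class. By (22), the tangent space has dimension $4n+3$. In coordinates orthonormal for its $L^2$ norm, the Fisher information is $\sigma^{-2}I$.

Let $\psi(\theta)$ be the coordinates of the orthogonal projection of $F_\theta$ onto this tangent space. Its derivative at the center is the identity, and every $\widehat F$ yields an estimator of $\psi$ with no larger loss. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) bounds the limiting rescaled squared risk below by the trace of the inverse Fisher information. That trace is $(4n+3)\sigma^2$. □
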